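# Scaling laws for infinitely deep and wide ReLU ResNets beyond the kernel regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Barboni, Peyré and Vialard for mean-field ResNets concerns a finite sample, and its hypothesis degenerates as the sample grows. We treat the population risk, for ReLU residuals with both layers trained and for inputs with a smooth density on the sphere of $\mathbb R^d$. Suppose that the target is bounded in the Sobolev space $H^m$, with $m\ge 6d+12$, and that the risk is small at the identity initialization. We prove that the Conditional Optimal Transport gradient flow exists, is unique and converges to a network of zero risk. After lifting, this holds for every target in $H^m$ at a fixed, sufficiently large output scale. For generic targets we then determine the exact decay exponent of the risk. It is $2m/(d+2)$ if the inner weights are frozen or the model is linearized, and $2m/d$ if they are trained. Training therefore leaves the kernel regime however large the output scale is. The analysis also yields polynomial rates for one-pass stochastic gradient descent.

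*Keywords:* residual neural networks, mean-field analysis, population risk, scaling laws, Łojasiewicz inequality.

## 1 Introduction

A residual network of infinite depth is the flow of a differential equation [CRBD18]. If its layers are also infinitely wide, each of them is described by a probability measure on the weights. Barboni, Peyré and Vialard [BPV24] identified the training of this model with a gradient flow for the Conditional Optimal Transport distance. For $N$ data points, they proved convergence when the initial risk is below a multiple of $N^{-3}\lambda_0^3$, where $\lambda_0$ measures the conditioning of a kernel matrix.

Their conclusion leaves four problems open: data with a density, the ReLU activation, the role of the inner weights in escaping the kernel regime, and discrete-time training. For data with a density the tangent kernel is a compact operator, so no Polyak-Łojasiewicz inequality is available. A perturbation of the kernel that is small in operator norm may then dominate all but finitely many of its eigenvalues. We show that this happens, and that it speeds up training. This gives answers to the four problems for data on the sphere.

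**Notations.** $S$ is the unit sphere of $\mathbb R^d$, $d\ge2$, with surface measure $dx$, and $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(S)$. The norm of $H^\gamma$ is $\|g\|_\gamma=\|(1-\Delta_S)^{\gamma/2}g\|_{L^2}$. We put $H^{m+}=\bigcup_{\gamma>m}H^\gamma$, a meagre subset of $H^m$. We write $|g|_j$ for the norm of $W^{j,\infty}$, identified with $C^{j-1,1}$ when $j\geq 1$. For functions of the depth $s$, this norm includes a supremum over $s$. For a vector $z$, $\bar z=(z,1)$. Unless stated otherwise, constants $c,C>0$ depend only on the dimensions, on $m$, and on the densities $\rho,\pi$ introduced below.

### 1.1 Mean-field NODEs with ReLU residuals

The hidden state lies in $\mathbb R^D$, $D\ge d$, whose first $d$ coordinates are identified with $\mathbb R^d$. A neuron is $\omega=(u,v)\in\Omega=\mathbb R^D\times\mathbb R^{D+1}$, where $v=(w,b)$ and $w=(w_\parallel,w_\perp)\in\mathbb R^d\times\mathbb R^{D-d}$. The feature map is
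$$\phi(\omega,z)=u\,\sigma(v\cdot\bar z),\qquad \sigma=\max(\cdot,0),\qquad \sigma'=\mathbf 1_{(0,\infty)}.$$
A parameter is a measure $\mu\in\mathcal P_2([0,1]\times\Omega)$ with Lebesgue first marginal. The distance between parameters is given by $\mathcal W(\mu,\tilde\mu)^2=\int_0^1W_2(\mu(\cdot|s),\tilde\mu(\cdot|s))^2ds$. The network is the flow
$$\partial_s\varphi_s=F_s\circ\varphi_s,\qquad\varphi_0=\mathrm{id},\qquad F_s(z)=\int\phi(\omega,z)\,d\mu(\omega|s).$$
By [BPV24, Sections 1.2 and 3.3], this flow is well defined, and $\mu\mapsto\varphi_s(x)$ is Lipschitz on $\mathcal W$-bounded sets, uniformly in $s\in[0,1]$ and $x\in S$. These two results do not require differentiability of $\phi$ and apply to ReLU.

### 1.2 Supervised learning problem

Fix a readout $B\in\mathbb R^{q\times D}$ with $BB^\top=\mathrm{Id}$ and a target $y:S\to\mathbb R^q$. The risk is
$$L(\mu)=\frac12\int_S|r|^2\rho\,dx,\qquad r(x)=B\varphi_1(x)-y(x).$$
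The *plain* model is $D=q=d$ and $B=\mathrm{Id}$. The *lifted* model of [BPV24, Section 4.4] is $D=d+q$ and $B=(0,\mathrm{Id})$.

Define $Q_s(x)\in\mathbb R^{q\times D}$ by the backward equation
$$\partial_sQ_s(x)=-Q_s(x)\int\sigma'(v\cdot\bar\varphi_s(x))\,uw^\top d\mu(\omega|s),\qquad Q_1=B.\tag{1}$$
The adjoint variable is $Q_s^\top r$, and the gradient is
$$\nabla L[\mu](s,\omega)=\int_S\mathrm D_\omega\phi(\omega,\varphi_s(x))^\top Q_s(x)^\top r(x)\,\rho(x)\,dx.$$

**Definition 1.1 (Gradient flow).** Let $\beta\in\{0,1\}$, and let $\nabla^\beta L$ be $\nabla L$ with its $v$-component multiplied by $\beta$. A gradient flow is a locally absolutely continuous solution of $\partial_t\mu_t=\mathrm{div}_\omega(\mu_t\nabla^\beta L[\mu_t])$. Its *exponent* is
$$\gamma^*=\sup\{\gamma:\ L(\mu_t)=O(t^{-\gamma})\text{ as }t\to\infty\}.$$

The case $\beta=1$ is the flow of [BPV24]. The case $\beta=0$ freezes the inner weights, as in [BPV22]. The next two assumptions hold throughout.

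**Assumption 1 (Data).** The density $\rho$ is smooth and positive, and $y\in H^m$ for an integer $m\ge6d+12$. We put $p=m-d-3$.

**Assumption 2 (Identity initialization).** We start from $\mu_0=\mathrm{Leb}\otimes\delta_0\otimes\pi$. The probability density $\pi$ is smooth, radial in $w_\parallel$, and compactly supported in the cone $\mathcal C=\{|b|<|w_\parallel|\}$.

This is the FixUp initialization [ZDM19]. The support condition says that every neuron starts active on one part of the sphere and inactive on another.

### 1.3 Related works and contributions

**ResNets in the mean-field limit.** Following [CB18], the works [LMLLY20, DCLW22] prove optimality of the limit under the assumption that the flow converges. The results of [Iso23, DD25] concern regularized risks. The local convergence theorems of [BPV22, MWSB23, BPV24], and their extension to Transformers [BHFP26], rely on the smallest eigenvalue of a kernel matrix on a finite sample.

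**Power laws in the kernel regime.** On the sphere, the kernels built from $\sigma$ and from $\sigma'$ have eigenvalues of order $\ell^{-d-2}$ and $\ell^{-d}$ at frequency $\ell$ [Bac17, BM19]. Such asymptotics give power laws for linearized training [VY21]. They transfer to nonlinear networks only up to an error depending on the width or the output scale [COB19, NS21], which must therefore grow with the required accuracy. In a solvable model, [BAP25] predict that feature learning improves the exponent for targets outside the Hilbert space of the initial kernel. Our targets lie inside that space.

**Shallow networks.** The closest result is due to Chizat, Colombo, Colombo and Fernández-Real [CCCF26, Corollary 1.10]. In our notation, they prove local convergence at rate $t^{-2(m-1)/d}$ for a shallow ReLU network. They assume uniform data, even $d$, an even target shifted by a constant, and positive outer weights whose density is bounded below. We borrow their strategy of combining a Łojasiewicz inequality, obtained by interpolation, with a high-order energy estimate.

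Two obstacles are new here. The tangent kernel involves the unknown flow $\varphi_s$ and its Jacobian. Moreover, its leading part vanishes at initialization and may remain degenerate.

**Contributions.**

- Theorem 4.2 proves convergence to zero population risk at rate $t^{-2m/(d+2)}$. The ReLU flow is unique among all gradient flows and is a curve of maximal slope (Proposition 2.3).
- Theorem 5.3 and Corollary 5.4 give, for generic targets and every sufficiently large output scale, the exact exponents
$$\gamma^*=\frac{2m}{d}\quad\text{with trained inner weights},\qquad\gamma^*=\frac{2m}{d+2}\quad\text{with frozen inner weights}.$$
- Theorem 6.1 shows that $n$ steps of one-pass stochastic gradient descent then reach a risk of order $n^{-2m/(2m+d)}$.

The main tool is a normal form which writes the tangent kernel of the deep network as a shallow kernel with a variable amplitude (Proposition 3.3). To our knowledge, neither convergence for a data density nor a gap between the two exponents was known for the unregularized model.

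## 2 Gradient flow dynamics

Although $\sigma$ is not differentiable, averages of $\sigma$ over neurons or over data are smooth. We quantify this and deduce well-posedness.

### 2.1 Regular states

We label a neuron by its initial inner weight $a$. A *state* is a Borel map $\theta=(U,W):[0,1]\times\mathbb R^{D+1}\to\Omega$. We put $V_s(a)=a+W_s(a)$ and $\mu_\theta(\cdot|s)=(U_s,V_s)_\#\pi$.

Fix a compact neighborhood $\mathcal V\subset\mathcal C$ of $\operatorname{supp}\pi$ that is invariant under rotations of $w_\parallel$. Fix also $\chi\in C_c^\infty(\mathcal C)$ equal to $1$ on $\mathcal V$, and a compact neighborhood $\mathcal V'\subset\mathcal C$ of $\operatorname{supp}\chi$. We study
$$\partial_t\theta=\mathcal G(\theta):=-\big(\Psi_s(V_s),\ \beta\,\mathrm D\Psi_s(V_s)^\top U_s\big),\qquad \Psi_s(v)=\chi(v)\int_S\sigma(v\cdot\bar\varphi_s)\,Q_s^\top r\,\rho\,dx.\tag{2}$$

A state is *regular* if $|\theta|_2\le\delta$ and $|\theta|_m<\infty$, where $\delta>0$ is a small constant fixed in the proofs below. For such a state, $V_s$ is a diffeomorphism mapping $\operatorname{supp}\pi$ into the interior of $\mathcal V$. On $\operatorname{supp}\pi$, equation (2) is then the characteristic equation of Definition 1.1. We denote by $\pi_s,\nu_s,\Sigma_s$ the densities of the images under $V_s$ of $\pi$, $U_s\pi$ and $U_sU_s^\top\pi$.

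We use the standard tame inequalities, valid for $j\ge1$:
$$|gg'|_j\le C(|g|_j|g'|_0+|g|_0|g'|_j),\qquad\|gg'\|_j\le C(\|g\|_j|g'|_0+\|g\|_0|g'|_j),$$
$$|g\circ\psi|_j\le C(|g|_j+|g|_1|\mathrm D\psi|_{j-1}),\qquad|\psi^{-1}-\mathrm{id}|_j\le C|\psi-\mathrm{id}|_j.$$
The third assumes a bound on $|\mathrm D\psi|_0$, and the fourth assumes $|\psi-\mathrm{id}|_1\le\frac12$. In the latter case we also have $|g\circ\psi-g|_j\le C|\psi-\mathrm{id}|_j$ for fixed smooth $g$. All follow from the Leibniz and Faà di Bruno formulas and the interpolation inequalities [Ham82, Part II.2].

**Lemma 2.1.** Let $\theta$ be regular and $2\le j\le m$. Take the norms of $F_s$ and $\varphi_s$ on the balls of radius $3$ and $2$ respectively. Then:

1. $|\pi_s-\pi|_{j-1}+|\nu_s|_{j-1}+|\Sigma_s|_{j-1}\le C|\theta|_j$.
2. $|F_s|_{j+1}+|\varphi_s-\mathrm{id}|_{j+1}+|Q_s-B|_j\le C|\theta|_j$.
3. For $v\in\mathcal V'$ and $\lambda>0$, the set $\{x\in S:|v\cdot\bar\varphi_s(x)|\le\lambda\}$ has measure at most $C\lambda$.
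4. $|\mathcal G(\theta)|_j\le C(\|r\|_j+\|r\|_1|\theta|_j)$.

*Proof.* The first bound follows from $\pi_s=(\pi/\det\mathrm DV_s)\circ V_s^{-1}$ and the analogous formulas for $\nu_s$ and $\Sigma_s$.

Differentiating $F_s(z)=\int\sigma(w\cdot z+b)\nu_s(w,b)\,dw\,db$ twice gives
$$\mathrm D^2F_s(z)=\int\nu_s(w,-w\cdot z)\otimes w\otimes w\,dw.$$
Hence $|F_s|_{j+1}\le C|\nu_s|_{j-1}$. The composition inequality and Grönwall's lemma give the bound on $\varphi_s$. The bound on $Q_s$ follows from $Q_s=B\,\mathrm D\varphi_1(\mathrm D\varphi_s)^{-1}$.

Let $v\in\mathcal V'$. Where $v\cdot\bar x=0$, the gradient of $x\mapsto v\cdot\bar x$ along $S$ has squared norm $|w_\parallel|^2-b^2\ge c$. For small $\delta$, we can therefore cover $\mathcal V'$ by finitely many balls and, for each ball, cover $S$ by finitely many coordinate boxes, all independent of $\theta$, with the following property. On each box, either $|v\cdot\bar\varphi_s|\ge c$, or, in coordinates $(x_1,\hat x)$,
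$$\partial_{x_1}(v\cdot\bar\varphi_s)\ge c\qquad\text{and}\qquad\{v\cdot\bar\varphi_s>0\}=\{x_1>\zeta(v,\hat x)\}.$$
This proves the third claim. The inequality for inverses gives $|\zeta|_1\le C$ and $|\zeta|_j\le C(1+|\theta|_j)$.

The $v$-derivative of the integral in (2) is $\int_{\{v\cdot\bar\varphi_s>0\}}Q_s^\top r\,\bar\varphi_s^\top\rho\,dx$. We split it with a partition of unity in $x$. A box of the first kind contributes a constant of size at most $C\|r\|_0$. A box of the second kind contributes
$$I(v)=\int_{\lambda>0}g(\zeta(v,\hat x)+\lambda,\hat x)\,d\lambda\,d\hat x,$$
where $g$ has compact support, $\|g\|_1\le C\|r\|_1$ and $\|g\|_j\le C(\|r\|_j+\|r\|_0|\theta|_j)$. Faà di Bruno's formula and interpolation give
$$|I|_j\le C\sum_{k=1}^j\|g\|_k(1+|\zeta|_{j-k+1})\le C(\|g\|_j+\|g\|_1|\zeta|_j).$$
Thus $|\Psi_s|_{j+1}\le C(\|r\|_j+\|r\|_1|\theta|_j)$, and likewise $|\Psi_s|_2\le C\|r\|_1$. The last claim follows from $|\mathcal G(\theta)|_j\le C(|\Psi|_{j+1}+|\Psi|_2|\theta|_j)$. ∎

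### 2.2 Existence, uniqueness and maximal slope

We now compare a regular state with an arbitrary parameter. Let $(s,a)$ have law $\mathrm{Leb}\otimes\pi$ on some probability space, and put $\omega=(U_s(a),V_s(a))$. Let $\tilde\omega=\omega+\Delta$, where $\Delta$ is any random vector with $e=(\mathbb E|\Delta|^2)^{1/2}\le1$. Tildes refer to the law $\tilde\mu$ of $(s,\tilde\omega)$. Put
$$J(x)=\mathbb E\big[Q_s(x)\mathrm D_\omega\phi(\omega,\varphi_s(x))\Delta\big],\qquad\Xi=\nabla L[\tilde\mu](s,\tilde\omega)-\nabla L[\mu_\theta](s,\omega).$$

**Lemma 2.2.** If $\theta$ is regular, then
$$|\tilde r-r-J|_0\le Ce^{4/3},\tag{3}$$
$$|\Xi|\le C(1+|r|_0)(|\Delta|+e),\tag{4}$$
$$\mathbb E[\Xi\cdot\Delta]\ge-C|r|_0\,e^2-Ce^{8/3}.\tag{5}$$

*Proof.* We know that $|\tilde\varphi_s-\varphi_s|\le Ce$ on $S$. Let $E_x$ be the event $\{|v\cdot\bar\varphi_s(x)|\le C_1(|\Delta|+e)\}$. For $C_1$ large, outside $E_x$ the sign of $v\cdot\bar\varphi_s(x)$ is unchanged when $v$ or $\varphi_s$ or both receive a tilde. Since $\pi_s$ is bounded with bounded support, splitting according to whether $|\Delta|>e^{2/3}$ gives the first bound below. The second is Lemma 2.1(3):
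$$\mathbb P(E_x)\le Ce^{2/3},\qquad\int_S\mathbf 1_{E_x}dx\le C(|\Delta|+e).\tag{6}$$
In particular, $\mathbb E[|\Delta|\mathbf 1_{E_x}]$ is at most $Ce^{4/3}$, and its integral over $x$ is at most $Ce^2$.

Omitting the argument $x$, we have
$$|\phi(\tilde\omega,\tilde\varphi_s)-\phi(\omega,\tilde\varphi_s)-\mathrm D_\omega\phi(\omega,\varphi_s)\Delta|\le C|\Delta|(|\Delta|+e+\mathbf 1_{E_x}).$$
Also $F_s(\tilde\varphi_s)-F_s(\varphi_s)=\mathrm DF_s(\varphi_s)(\tilde\varphi_s-\varphi_s)+O(e^2)$. Duhamel's formula gives (3).

The formula for $\mathrm D_\omega\phi$, and Grönwall's lemma applied to (1), give
$$|\mathrm D_\omega\phi(\tilde\omega,\tilde\varphi_s)-\mathrm D_\omega\phi(\omega,\varphi_s)|\le C(|\Delta|+e+\mathbf 1_{E_x}),\qquad|\tilde Q_s-Q_s|\le C(e+\mathbb P(E_x)).$$
Integration over $x$ with (6) gives (4).

Define $\tilde J$ like $J$, with tildes on $Q,\omega,\varphi$. The same bounds give $|\tilde J-J|_0\le Ce^{4/3}$ and $\int|\tilde J-J|\,dx\le Ce^2$. Now
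$$\mathbb E[\Xi\cdot\Delta]=\int_S\big[\tilde J\cdot(\tilde r-r)+(\tilde J-J)\cdot r\big]\rho\,dx.$$
By (3), $\tilde J\cdot(\tilde r-r)\ge|\tilde J|^2-C|\tilde J|e^{4/3}\ge-Ce^{8/3}$. This proves (5). ∎

**Proposition 2.3.** From any regular state $\theta_0$ with $|\theta_0|_2\le\delta/2$, equation (2) has a regular solution which is Lipschitz in time for $|\cdot|_m$. Its existence time depends only on upper bounds for $|\theta_0|_m$ and $\|y\|_m$.

If $\theta_0=0$ then, as long as the solution is regular, $\mu_t=\mu_{\theta_t}$ is the only gradient flow starting from $\mu_0$. For $\beta=1$, it is a curve of maximal slope for the local slope of $L$.

*Proof.* Consider the curves that are continuous for $|\cdot|_0$ and satisfy $|\theta_t|_2\le\delta$ and $|\theta_t|_m\le|\theta_0|_m+1$. They form a complete space for the uniform norm. By Lemma 2.1, the map $\theta\mapsto\theta_0+\int_0^t\mathcal G(\theta)$ preserves this space for short times.

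The proof of (4) is pointwise in the neuron and applies whenever $u$ is bounded and $v\in\mathcal V'$. The cutoff only adds Lipschitz terms. So $\mathcal G$ is Lipschitz for $|\cdot|_0$ on regular states, and the map is a contraction for short times.

Let $\tilde\mu_t$ be any gradient flow from $\mu_0$. By the superposition principle [AGS08, Theorem 8.2.1], it is the law of a random integral curve $(s,\tilde\omega_t)$ of its velocity field, with $\tilde\omega_0=(0,a)$. Couple this curve with $\omega_t$ through $(s,a)$. While $e_t\le1$, (5) gives
$$\frac d{dt}e_t^2\le C(|r_t|_0+1)e_t^2.$$
This also holds for $\beta=0$, since the $v$-component of $\Delta$ then vanishes. Hence $e_t=0$.

Finally let $\beta=1$. Applied to optimal couplings, (3) shows that the local slope of $L$ at $\mu_t$ is at most $\|\nabla L[\mu_t]\|_{L^2(\mu_t)}$. The metric speed has the same upper bound. Applied along the curve, (3) gives $\frac d{dt}L(\mu_t)=-\|\nabla L[\mu_t]\|^2_{L^2(\mu_t)}$. These three facts give the inequality that defines curves of maximal slope. ∎

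## 3 Structure of the tangent kernel

Put $f=\sqrt\rho\,r$, so that $L=\frac12\|f\|_0^2$. By (3), along a regular solution
$$\partial_tf=-Kf,\qquad K=K^1+\beta K^2.\tag{7}$$
The operators $K^1$ and $K^2$ come from the outer and inner weights respectively. They are Gram operators, hence self-adjoint and nonnegative, with kernels
$$K^i(x,x')=\varrho\int_0^1\!\!\int n_s^i\,Q_s(x)\Lambda_s^i(v)Q_s(x')^\top\sigma_i(v\cdot\bar\varphi_s(x))\,\sigma_i(v\cdot\bar\varphi_s(x'))\,dv\,ds.\tag{8}$$
Here $\varrho=\sqrt{\rho(x)\rho(x')}$ and
$$(\sigma_1,\Lambda^1_s,n^1_s)=(\sigma,\ \pi_s\mathrm{Id},\ 1),\qquad(\sigma_2,\Lambda_s^2,n_s^2)=(\sigma',\ \Sigma_s,\ \bar\varphi_s(x)\cdot\bar\varphi_s(x')).$$
We set $\kappa_1=d/2+1$ and $\kappa_2=d/2$.

### 3.1 Shallow kernels with an amplitude

Let $T_ig(v)=\int_S\sigma_i(v\cdot\bar x)g(x)\,dx$ and $K_\pi=T_1^*\pi T_1$.

**Lemma 3.1.** We have $\|T_ig\|_{L^2(\mathcal V)}\le C\|g\|_{-\kappa_i}$. On spherical harmonics of degree $\ell$, the operator $K_\pi$ is a scalar comparable to $(1+\ell)^{-2\kappa_1}$.

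*Proof.* Write $w_\parallel=\lambda z$ with $z\in S$, and $b=-\lambda\tau$. On $\mathcal V$, the number $\tau$ stays in a compact subset of $(-1,1)$. Let $P_{\ell,d}$ be the Gegenbauer polynomial of the sphere of $\mathbb R^d$, normalized by $P_{\ell,d}(1)=1$. For a harmonic $Y$ of degree $\ell$, the Funk–Hecke formula [AH12] gives $T_iY(v)=\lambda^{2-i}a_{i,\ell}(\tau)Y(z)$, where
$$a_{i,\ell}(\tau)=|\mathbb S^{d-2}|\int_\tau^1(t-\tau)^{2-i}P_{\ell,d}(t)(1-t^2)^{\frac{d-3}2}dt.$$
For $\ell\ge2$, Rodrigues' formula yields
$$a_{2,\ell}=\frac{|\mathbb S^{d-2}|}{d-1}(1-\tau^2)^{\frac{d-1}2}P_{\ell-1,d+2},\qquad a_{1,\ell}=\frac{|\mathbb S^{d-2}|}{d^2-1}(1-\tau^2)^{\frac{d+1}2}P_{\ell-2,d+4}.$$
By Darboux's formula [Sze75, Theorem 8.21.8], locally uniformly for $|\cos\vartheta|<1$,
$$\ell^{\kappa_i}a_{i,\ell}(\cos\vartheta)=A_i(\vartheta)\cos(\ell\vartheta+\psi_i(\vartheta))+O(1/\ell),$$
with $A_i$ smooth and positive and $\psi_i$ affine. Moreover, no $a_{1,\ell}$ vanishes on an interval, as its second derivative shows. Hence $\int_Ia_{i,\ell}^2\le C(1+\ell)^{-2\kappa_i}$ on every compact interval $I\subset(-1,1)$ with nonempty interior, with a matching lower bound for $i=1$.

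Since $\mathcal V$ and $\pi$ are rotation invariant, integration in $z$ separates the harmonics. Both claims follow. ∎

An *amplitude* is a function $c(v,x,x')\in\mathbb R^{q\times q}$ supported in $\mathcal V\times S\times S$. Let $\mathrm{Op}_i(c)$ be the operator with kernel
$$\int c(v,x,x')\,\sigma_i(v\cdot\bar x)\,\sigma_i(v\cdot\bar x')\,dv.$$

**Lemma 3.2.** We have $|\langle g,\mathrm{Op}_i(c)g'\rangle|\le C|c|_{3d+3}\|g\|_{-\kappa_i}\|g'\|_{-\kappa_i}$.

*Proof.* Extend $c$ in $(x,x')$ to a function compactly supported in a cube of $\mathbb R^{2d}$, and expand it in a Fourier series:
$$c=\sum c_{\xi,\xi'}(v)e^{\mathrm i\xi\cdot x}e^{\mathrm i\xi'\cdot x'},\qquad|c_{\xi,\xi'}|_0\le C|c|_{3d+3}(1+|\xi|+|\xi'|)^{-3d-3}.$$
By interpolation and duality, multiplication by $e^{\mathrm i\xi\cdot x}$ has norm at most $C(1+|\xi|)^{\kappa_i}$ on $H^{-\kappa_i}$. Apply the Cauchy–Schwarz inequality in $v$ and Lemma 3.1 to each term. The series converges because $3d+3-2\kappa_i>2d$. ∎

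Let $Z$ range over the rotation fields $x_k\partial_l-x_l\partial_k$ with $k<l$. They are skew-adjoint, commute with $\Delta_S$, and satisfy $\sum Z^2=\Delta_S$. For a unit harmonic $Y$ of degree $\ell$, the spectral theorem gives $\|ZY\|_0^m\le\|Z^mY\|_0\le(\ell(\ell+d-2))^{m/2}$. Therefore
$$\|g\|_\gamma^2+\sum_Z\|Z^mg\|_\gamma^2\asymp\|g\|_{\gamma+m}^2.\tag{9}$$

We let $Z$ act on kernels by rotating $x$ and $x'$ simultaneously, and on amplitudes by rotating $w_\parallel,x,x'$ simultaneously. For an integral operator $A$, let $A^{(j)}$ have kernel $Z^jA$. Rotation invariance gives
$$[Z,A^{(j)}]=A^{(j+1)},\qquad Z^mA=\sum_{j=0}^m\binom mjA^{(j)}Z^{m-j},\qquad\mathrm{Op}_i(c)^{(j)}=\mathrm{Op}_i(Z^jc).\tag{10}$$

### 3.2 A normal form for the deep kernel

At initialization, $K$ equals $K_0=\mathrm{Op}_1(\varrho\pi\,\mathrm{Id})=\sqrt\rho\,K_\pi\sqrt\rho$. Put $R=K-K_0$. Let $\kappa=\kappa_2$ if $\beta=1$, and $\kappa=\kappa_1$ if $\beta=0$.

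On any pair of points, $\varphi_s$ agrees with an affine map, and an affine map can be absorbed in the inner weights. This is a version of Kuranishi's change of variables for pseudodifferential operators [Hör71].

**Proposition 3.3.** Let $\theta$ be regular. Then $K^i=\mathrm{Op}_i(\varrho c_i)$, with $c_i$ given by (11) below, and:

1. $|\langle g,R^{(j)}g'\rangle|\le C|\theta|_p\|g\|_{-\kappa}\|g'\|_{-\kappa}$ for $0\le j\le m-4d-7$.
2. The kernel of $R^{(j)}$ is bounded by $C|\theta|_m$ for $0\le j\le m$.
3. If $|\theta|_p$ is small enough, then $\langle g,K^1g\rangle\ge c_0\|g\|^2_{-\kappa_1}$ for a constant $c_0>0$.

*Proof.* Define
$$M_s=\int_0^1\mathrm D\varphi_s(x'+\lambda(x-x'))\,d\lambda,\qquad G_s(x,x')=\begin{pmatrix}M_s&\varphi_s(x)-M_sx\\0&1\end{pmatrix}.$$
Then $G_s\bar x=\bar\varphi_s(x)$ and $G_s\bar x'=\bar\varphi_s(x')$. Lemma 2.1 gives $|G_s-\mathrm{Id}|_j\le C|\theta|_j$ for $2\le j\le m$. Substituting $G_s^{-\top}v$ for $v$ in (8) gives the representation, with
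$$c_i=\int_0^1\frac{n_s^i}{\det G_s}\,Q_s(x)\,\Lambda_s^i(G_s^{-\top}v)\,Q_s(x')^\top ds.\tag{11}$$
For small $\delta$, these amplitudes are supported in the interior of $\mathcal V$. By Lemma 2.1,
$$|c_1-\pi\,\mathrm{Id}|_{j-1}+|c_2|_{j-1}\le C|\theta|_j,\qquad2\le j\le m.\tag{12}$$
Since $(m-4d-7)+(3d+3)=p-1$, the first claim follows from Lemma 3.2 and (10). The third follows from Lemmas 3.1 and 3.2. The second follows from (12) when $j<m$.

For $j=m$ one derivative is missing, and we recover it from the integral over $v$. Replacing $\pi_s$ by $\pi$ in $c_1$ gives an amplitude $c_1^\circ$ with $|c_1^\circ-\pi\,\mathrm{Id}|_m\le C|\theta|_m$, which needs no further argument. The entries of $\varrho(c_1-c_1^\circ)$ and $\varrho c_2$ are integrals over $s$ of finite sums of terms $c=A(x,x')\Lambda(G^{-\top}v)$, where
$$|A|_1+|\Lambda|_1\le C,\qquad|A|_m\le C(1+|\theta|_m),\qquad|\Lambda|_{m-1}\le C|\theta|_m.$$
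By mollification we may assume that $\Lambda$ is smooth. Define a matrix $H(x,x')$ by $Hv=G^\top Z(G^{-\top}v)$. Then
$$Zc=(ZA-A\operatorname{tr}H)\,\Lambda(G^{-\top}v)+\mathrm{div}_v\big(A\,\Lambda(G^{-\top}v)\,Hv\big).$$
The first term and the field under the divergence are bounded in $W^{m-1,\infty}$ by $C|\theta|_m$. The commutator of $Z$ with a derivative in $v$ is again a derivative in $v$. Hence $Z^mc=c'+\mathrm{div}_vc''$ with $|c'|_0+|c''|_0\le C|\theta|_m$.

The function $v\mapsto\sigma_i(v\cdot\bar x)\sigma_i(v\cdot\bar x')$ has bounded variation on bounded sets, uniformly in $x,x'$. An integration by parts in $v$ completes the proof. ∎

## 4 Convergence analysis and Łojasiewicz property

Suppose that $\langle f,Kf\rangle\ge\lambda\|f\|^2_{-\kappa_i}$ and $\|f\|_m\le N$ on a time interval starting at $t_0$. Interpolating $L^2$ between $H^{-\kappa_i}$ and $H^m$ gives a Łojasiewicz inequality, which we integrate:
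$$\frac d{dt}\frac{\|f_t\|_0^2}{N^2}\le-2\lambda\left(\frac{\|f_t\|_0^2}{N^2}\right)^{1+\kappa_i/m},\qquad\|f_t\|_0^2\le CN^2\big(1+\lambda(t-t_0)\big)^{-m/\kappa_i}.\tag{13}$$
The task is thus to bound $\|f_t\|_m$ for all time.

### 4.1 Propagation of regularity

The operator $K^2$ is two orders stronger than the coercive operator $K^1$, and for now we only know that it is nonnegative. As for degenerate parabolic equations [KN67], symmetry turns its first commutator into a double commutator. This recovers exactly two orders.

**Proposition 4.1.** There are constants $\delta_1\in(0,\delta/2]$ and $C_0\ge1$ with the following property. If a regular solution satisfies $|\theta_t|_p\le\delta_1$ on $[0,T]$, then Proposition 3.3(3) applies on $[0,T]$, and
$$\|f_T\|_m\le C_0\|f_0\|_m+C_0\int_0^T|\theta_t|_m\,\|f_t\|_{4d+7}\,dt.\tag{14}$$

*Proof.* By Lemma 2.1, $f_t$ is bounded in $H^m$ on $[0,T]$. So is $K_tf_t$, by (9), (10) and Proposition 3.3(2). Hence $f_t$ is Lipschitz in $H^m$, and for almost every $t$,
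$$\frac12\frac d{dt}\|Z^mf\|_0^2=-\langle Z^mf,KZ^mf\rangle-\sum_{j=1}^m\binom mj\big(I_j(K_0)+I_j(R)\big),$$
where $I_j(A)=\langle Z^mf,A^{(j)}Z^{m-j}f\rangle$. The first term on the right is at most $-c_0\|Z^mf\|^2_{-\kappa_1}$.

Let $A\in\{K_0,R\}$ and $g=Z^{m-1}f$. The operator $A^{(1)}=[Z,A]$ is self-adjoint, so
$$I_1(A)=\langle Zg,A^{(1)}g\rangle=-\tfrac12\langle g,A^{(2)}g\rangle.$$
For $j\ge2$, an integration by parts gives
$$I_j(A)=-\langle g,\ A^{(j)}Z^{m-j+1}f+A^{(j+1)}Z^{m-j}f\rangle.$$
In these expressions each copy of $f$ carries at most $m-1$ derivatives. The amplitude of $K_0$ is smooth, so Lemma 3.2 gives $|I_j(K_0)|\le C\|f\|^2_{m-1-\kappa_1}$ for all $j\ge1$. For $1\le j\le m-4d-8$, Proposition 3.3(1) gives
$$|I_j(R)|\le C\delta_1\|f\|^2_{m-1-\kappa_2}=C\delta_1\|f\|^2_{m-\kappa_1}.$$
For the remaining $j$ we do not integrate by parts. Proposition 3.3(2) gives $|I_j(R)|\le C|\theta|_m\|f\|_m\|f\|_{4d+7}$.

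Now sum over $Z$, use (9), and take $\delta_1$ small. Interpolating $H^{m-1-\kappa_1}$ between $H^{-\kappa_1}$ and $H^{m-\kappa_1}$, we obtain
$$\frac d{dt}\sum_Z\|Z^mf\|_0^2\le C_2\|f\|^2_{-\kappa_1}+C|\theta|_m\|f\|_m\|f\|_{4d+7}.$$
We also have $\frac d{dt}\|f\|_0^2\le-2c_0\|f\|^2_{-\kappa_1}$. The energy $E=\frac{C_2}{2c_0}\|f\|_0^2+\sum_Z\|Z^mf\|_0^2$ is comparable to $\|f\|_m^2$ and satisfies $E'\le C|\theta|_m\|f\|_{4d+7}\sqrt E$. This proves (14). ∎

### 4.2 Convergence to a global minimizer

In (14) we let the top norm $|\theta_t|_m$ grow linearly in time. The decay of the low norms of $f_t$ compensates for this growth.

**Theorem 4.2.** For every $M>0$ there is $\varepsilon>0$ such that the following holds for $\beta\in\{0,1\}$. If $\|y\|_m\le M$ and $L(\mu_0)\le\varepsilon$, there is a unique gradient flow $(\mu_t)_{t\ge0}$ starting from $\mu_0$. It converges for $\mathcal W$ to a parameter of zero risk, and
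$$L(\mu_t)\le CN^2(1+t)^{-\frac{2m}{d+2}},\qquad N:=\|f_0\|_m.$$
More precisely, $\mu_t=\mu_{\theta_t}$ with $\theta_t$ regular, and for $0\le j\le m$,
$$\|f_t\|_j\le CN(1+t)^{-\frac{m-j}{d+2}},\tag{15}$$
$$|\theta_t|_p\le CN,\qquad|\theta_t|_m\le CNt,\qquad|\theta_t-\theta_\infty|_p\le CN(1+t)^{-\frac1{d+2}}.\tag{16}$$

*Proof.* We have $N\le C(1+M)$, and we may assume $N>0$. Let $T>0$ be the supremum of the times up to which a regular solution exists and satisfies
$$|\theta_t|_p\le\delta_1,\qquad\|f_t\|_m\le2C_0N.\tag{17}$$
On $[0,T)$, (13) with $i=1$ and interpolation give (15). The risk decreases, so we also have $\|f_t\|_j\le C(M)\,\varepsilon^{(m-j)/(2m)}$. Our choices of $m$ and $p$ ensure that
$$\frac{m-p}{d+2}=1+\frac1{d+2},\qquad\frac{m-4d-7}{d+2}\ge2+\frac1{d+2}.\tag{18}$$
Dominated convergence, applied to the minimum of the two bounds on $\|f_t\|_j$, gives
$$\int_0^T\big(\|f_t\|_p+t\|f_t\|_{4d+7}\big)dt\le\varepsilon',$$
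where $\varepsilon'$ depends only on $\varepsilon$ and $M$ and tends to $0$ with $\varepsilon$.

For $\varepsilon'\le1$, Lemma 2.1(4) and Grönwall's lemma give $|\theta_t|_j\le C\int_0^t\|f_{t'}\|_j\,dt'$ for $2\le j\le m$. Hence $|\theta_t|_p\le C\min(N,\varepsilon')$ and $|\theta_t|_m\le CNt$. Then (14) gives $\|f_t\|_m\le C_0N+CN\varepsilon'$.

For small $\varepsilon$, both inequalities in (17) therefore hold with a fixed margin. If $T$ were finite, Proposition 2.3 and continuity would extend them beyond $T$. So $T=\infty$.

Finally, $|\mathcal G(\theta_t)|_p\le C\|f_t\|_p$ is integrable, which gives the last bound in (16). Since $\mathcal W(\mu_t,\mu_{\theta_\infty})\le|\theta_t-\theta_\infty|_0$, the flow converges. Its limit has zero risk by continuity of $L$. ∎

### 4.3 Optimality of the rates

A faster decay forces the target to be smoother. Recall that $2\kappa=d$ if $\beta=1$, and $2\kappa=d+2$ if $\beta=0$.

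**Proposition 4.3.** In the setting of Theorem 4.2, if $y\notin H^{m+}$ then $\gamma^*\le m/\kappa$. In particular, $\gamma^*=2m/(d+2)$ when $\beta=0$.

*Proof.* Suppose that $L(\mu_t)=O(t^{-\gamma})$ with $\gamma>m/\kappa$. Constants may now depend on the solution. By interpolation, (15) and (18), there is $\epsilon\in(0,1)$ such that for $t\ge1$,
$$\|f_t\|^2_{m-\kappa}+t\|f_t\|_{4d+7}\le Ct^{-1-2\epsilon}.$$
For $2^k\le t\le2^{k+1}$ put $g_t=f_t-f_{2^k}$. By (10), Lemma 3.2 and Proposition 3.3,
$$\frac12\frac d{dt}\|Z^mg_t\|_0^2=-\langle Z^mg_t,Z^mK_tf_t\rangle\le C\|g_t\|_{m-\kappa}\|f_t\|_{m-\kappa}+Ct\|g_t\|_m\|f_t\|_{4d+7}\le C2^{-k(1+2\epsilon)}.$$
With (9), this gives $\|f_{2^{k+1}}-f_{2^k}\|_m\le C2^{-k\epsilon}$.

The target cancels in this difference. So Lemma 2.1(2) and (16) give $\|f_{2^{k+1}}-f_{2^k}\|_{m+1}\le C2^k$. By interpolation, the series $f_1=\sum_{k\ge0}(f_{2^k}-f_{2^{k+1}})$ converges in $H^{m+\epsilon/3}$. The network's output at training time $1$ belongs to $H^{m+1}$. Hence $y\in H^{m+}$, a contradiction. ∎

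**Remark 4.4.** The linearized flow $\partial_tf=-K_0f$ also has exponent $2m/(d+2)$ when $y\in H^m\setminus H^{m+}$. The proofs above apply with $R=0$. The $H^{m+1}$ bound in the last proof then follows from the boundedness of $K_0:H^m\to H^{m+1}$.

## 5 Leaving the kernel regime

We now consider targets $y(x)=Bx+\alpha^{-1}h(x)$, with $h\in H^m$ fixed and $\alpha$ large. The outer weights are then of order $\alpha^{-1}$, so $K^2$ is of order $\alpha^{-2}$. We show that $K^2$ nevertheless becomes elliptic and determines the exponent.

### 5.1 Nondegenerate targets

By Lemma 3.1, $K_\pi^{-1}h\in H^{m-d-2}$. The function $u_h=T_1K_\pi^{-1}h$ gives the outer weights of least norm that represent $h$ with the initial features. It is $C^1$ on $\mathcal C$, and $h\mapsto u_h$ is continuous from $H^m$ to $C(\mathcal V)$.

**Definition 5.1.** A function $h\in H^m$ is *nondegenerate* if, for all orthogonal $x,\xi\in S$, the vectors
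$$u_h(v),\qquad\text{where }\ \pi(v)>0,\quad v\cdot\bar x=0,\quad w_\parallel\in\operatorname{span}(x,\xi),$$
span $\mathbb R^q$.

For example, when $q=1$, every $h$ becomes nondegenerate after adding a large enough constant, because then $K_\pi^{-1}h>0$.

**Proposition 5.2.** Nondegenerate functions form an open dense subset of $H^m$. For each of them there are $c_h,C_h>0$ such that
$$\int|u_h\cdot T_2g|^2\,\pi\,dv\ge c_h\|g\|^2_{-\kappa_2}-C_h\|g\|^2_{-\kappa_1}.\tag{19}$$

*Proof.* *Step 1: the principal symbol.* Let $\Gamma(v)$ be a smooth symmetric matrix field supported in $\mathcal V$. Integrating out $w_\perp$, we may assume $D=d$. The kernel $k(x,x')$ of $\mathrm{Op}_2(\Gamma)$ is defined for all $x,x'\in\mathbb R^d$. Using $2ab=a+b-|a-b|$ for $a,b\in\{0,1\}$, we find that, up to a smooth function,
$$k(x,x')=-\frac12\int|w\cdot(x-x')|\,\tilde\Gamma(w,x,x')\,dw,\qquad\tilde\Gamma=\int_0^1\Gamma\big(w,-w\cdot(x'+t(x-x'))\big)dt.$$
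Let $\psi$ be smooth and even, zero near $0$, and equal to $1$ outside $[-1,1]$. Up to a smooth function, $-|t|$ is a positive multiple of $\int e^{\mathrm i\lambda t}\psi(\lambda)\lambda^{-2}d\lambda$. Substituting $\zeta=\lambda w$ gives, again up to a smooth function,
$$k(x,x')=c\int e^{\mathrm i\zeta\cdot(x-x')}\left(\int\psi(\lambda)|\lambda|^{-d-2}\,\tilde\Gamma(\zeta/\lambda,x,x')\,d\lambda\right)d\zeta.$$
Since $\tilde\Gamma$ is supported in an annulus in $w$, the bracket is smooth, and it is homogeneous of degree $-d-1$ for large $\zeta$. So $k$ is the kernel of a classical pseudodifferential operator of that order on $\mathbb R^d$.

In coordinates that flatten $S$, restricting the kernel to $S\times S$ integrates the symbol over the normal frequency. Hence $\mathrm{Op}_2(\Gamma)$ is a classical operator of order $-d$ on $S$, with principal symbol
$$\mathfrak a_\Gamma(x,\xi)=c\iint|\lambda|^{-d-2}\,\Gamma\Big(\frac{\xi+\tau x}\lambda,-\frac\tau\lambda\Big)d\lambda\,d\tau,\qquad\xi\perp x.$$
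For $|\xi|=1$ the integrand is supported in a fixed compact subset of $\{\lambda\ne0\}$. Thus $\mathfrak a_\Gamma$ is also defined for continuous $\Gamma$, and it depends continuously on $\Gamma$ for the uniform norm.

*Step 2: openness and coercivity.* Take $\Gamma=\pi u_hu_h^\top$. Nondegeneracy is equivalent to positive definiteness of $\mathfrak a_\Gamma$ on the compact set of pairs $(x,\xi)$. It is therefore an open condition.

We use Gårding's inequality [Tay11, Chapter 7, §6]. If a self-adjoint classical operator has principal symbol at least $2c|\xi|^{-d}\,\mathrm{Id}$, its quadratic form is at least $c\|g\|^2_{-\kappa_2}-C\|g\|^2_{-\kappa_1}$ for some $C$. Apply this to a smooth uniform approximation $\Gamma'$ of $\Gamma$, with $c$ independent of the approximation. By Lemma 3.1, the two quadratic forms differ by at most $C|\Gamma-\Gamma'|_0\|g\|_{-\kappa_2}^2$. This proves (19).

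*Step 3: density.* By Assumption 2, there are $\lambda>0$, $w_\perp$ and an open interval $I\subset(-1,1)$ such that $\pi$ is positive at
$$v_\tau(x,\xi)=\big(\lambda(\tau x+\sqrt{1-\tau^2}\,\xi),\ w_\perp,\ -\lambda\tau\big)$$
for all $\tau\in I$ and all $(x,\xi)$. Fix distinct $\tau_1,\dots,\tau_k\in I$, with $k=2d+q$.

On the great circle through $x$ and $\xi$, the function $x'\mapsto\sigma(v_{\tau_i}\cdot\bar x')$ has one kink at $x$ and a second kink, which is different for different $i$. These $k$ functions are therefore linearly independent on $S$. So $z\mapsto(T_1z(v_{\tau_i}))_i$ maps the $\mathbb R^q$-valued polynomials onto $(\mathbb R^q)^k$. By compactness, one finite-dimensional space $E$ of polynomials suffices for all $(x,\xi)$. Consequently
$$(x,\xi,\mathbf e,z)\longmapsto\big(\mathbf e\cdot(u_h+T_1z)(v_{\tau_i}(x,\xi))\big)_{i\le k},\qquad\mathbf e\in\mathbb S^{q-1},\ z\in E,$$
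is a $C^1$ submersion to $\mathbb R^k$. Its zero set is empty or has dimension $\dim E+(2d-3)+(q-1)-k<\dim E$. The projection of this set to $E$ is thus negligible. For $z$ outside the projection, $h+K_\pi z$ is nondegenerate. ∎

### 5.2 The exponent of the fully trained network

**Theorem 5.3.** Let $h\in H^m$ be nondegenerate and $y(x)=Bx+\alpha^{-1}h(x)$. There are $\alpha_0$ and $C$, depending on $h$, such that for every $\alpha\ge\alpha_0$ the gradient flow with $\beta=1$ satisfies
$$\alpha^2L(\mu_t)\le C\min\Big\{t^{-\frac{2m}{d+2}},\ (t/\alpha^2)^{-\frac{2m}d}\Big\}\qquad\text{for all }t>0.\tag{20}$$
If in addition $h\notin H^{m+}$, then $\gamma^*=2m/d$ for $\beta=1$, whereas $\gamma^*=2m/(d+2)$ for $\beta=0$.

*Proof.* Constants may depend on $h$ but not on $\alpha$. For large $\alpha$, Theorem 4.2 applies with $N\le C/\alpha$. This gives the first bound in (20).

*Step 1: the learned outer weights.* Put $z_\alpha=-\alpha\int_0^\infty\rho\,r_t\,dt$, which is bounded in $H^1$ by (15). We integrate (7) in time. Since $r_0=-h/\alpha$ and $\|R_t\|_{L^2\to L^2}\le C/\alpha$, we get
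$$K_\pi z_\alpha=h+O(\alpha^{-1})\qquad\text{in }L^2.$$
Thus $z_\alpha\to K_\pi^{-1}h$ in $H^{-d-2}$ as $\alpha\to\infty$, and in $L^2$ by interpolation.

By (16) and Lemma 2.1, $\Psi_s\circ V_s=\chi B^\top T_1(\rho r)+O(\alpha^{-1}\|r\|_0)$ uniformly. Integrating (2) and using the last bound in (16), we find that at time $t$, uniformly in $(s,a)$,
$$\alpha U_s=\chi B^\top T_1z_\alpha+O\big(\alpha^{-1}+t^{-1/(d+2)}\big).$$
Hence $\alpha U_s\to\chi B^\top u_h$ uniformly as $\min(\alpha,t)\to\infty$.

*Step 2: ellipticity of $K^2$.* The amplitude $c_2$ in (11) is quadratic in $U$. So $\alpha^2c_2$ is bounded in $W^{p-1,\infty}$, by (16). By Step 1 it converges uniformly to
$$(1+x\cdot x')\,\pi(v)\,u_h(v)u_h(v)^\top.$$
Since $3d+3<p-1$, the convergence also holds in $W^{3d+3,\infty}$. The term containing $x\cdot x'$ defines a nonnegative operator. Apply Lemma 3.2, and apply (19) to $\sqrt\rho\,g$. We obtain $t_0$ and $\alpha_0$ such that, for $t\ge t_0$ and $\alpha\ge\alpha_0$,
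$$\alpha^2\langle g,K_t^2g\rangle\ge c\|g\|^2_{-\kappa_2}-C\|g\|^2_{-\kappa_1}.$$
After increasing $\alpha_0$, Proposition 3.3(3) absorbs the negative term, so
$$\langle g,K_tg\rangle\ge c\,\alpha^{-2}\|g\|^2_{-\kappa_2}.$$

*Step 3: conclusion.* Inequality (13) with $i=2$ gives the second bound in (20) for $t\ge2t_0$. For $t\le2t_0$ it follows from $\alpha^2L(\mu_t)\le C$. The exponents now follow from Proposition 4.3. ∎

The two bounds in (20) cross at $t=\alpha^{d+2}$. On a fixed finite sample, $K^2$ is a negligible correction, as observed in [BPV24, Section 4.3]. With a data density, its size $\alpha^{-2}\ell^{-d}$ at frequency $\ell$ exceeds the size $\ell^{-d-2}$ of $K^1$ whenever $\ell\gg\alpha$. The weights stay within $O(1/\alpha)$ of their initial values, yet the order of the kernel changes.

### 5.3 Arbitrary targets by lifting and scaling

In the lifted model $Bx=0$ on $S$, and the rescaled risk of [BPV24, Section 4.4] is
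$$L^\alpha(\mu)=\frac12\int_S|\alpha B\varphi_1(x)-h(x)|^2\rho(x)\,dx.$$

**Corollary 5.4.** For every $h\in H^m$ and every sufficiently large $\alpha$, the gradient flow of $L^\alpha$ converges to a parameter of zero risk. For $h$ outside a meagre subset of $H^m$ and every sufficiently large $\alpha$, the fully trained flow satisfies
$$L^\alpha(\mu_t)\le C_h\,t^{-2m/d},$$
and its exponent is exactly $2m/d$. For the same $h$ and $\alpha$, the flow with frozen inner weights and the linearized flow have exponent exactly $2m/(d+2)$.

*Proof.* With $y=h/\alpha$ we have $L^\alpha=\alpha^2L$, so the flow of $L^\alpha$ is the flow of $L$ at time $\alpha^2t$. Apply Theorems 4.2 and 5.3 and Remark 4.4. The exceptional set is the union of $H^{m+}$ and the nowhere dense set of degenerate functions. ∎

## 6 Stochastic gradient descent

The coefficient $|r_t|_0$ in (5) is integrable in time, so the flow is stable over polynomially long horizons. Fast decay of the risk is used in a related way in [GB26] to control finite-width errors of shallow networks.

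Let $x_0,x_1,\dots$ be independent samples from $\rho$. Starting from $\hat\omega_0(s,a)=(0,a)$, update every neuron by
$$\hat\omega_{k+1}=\hat\omega_k-\eta\,\mathrm D_\omega\phi(\hat\omega_k,\hat\varphi_s(x_k))^\top\hat Q_s(x_k)^\top\hat r(x_k).$$
Here $\hat\varphi,\hat Q,\hat r$ are computed from $\hat\mu_k$, the law of $(s,\hat\omega_k)$ under $\mathrm{Leb}\otimes\pi$.

**Theorem 6.1.** Let $\gamma=2m/(d+2)$ in the setting of Theorem 4.2, or $\gamma=2m/d$ in the setting of Theorem 5.3. Run $n$ steps with $\eta=n^{-\gamma/(\gamma+1)}$. There is a constant $C$, depending on $y$, such that for every $\epsilon\in(0,1)$ and all large $n$, with probability at least $1-\epsilon$,
$$L(\hat\mu_n)\le C\epsilon^{-1}n^{-\gamma/(\gamma+1)}.$$

*Proof.* Put $T=n\eta$, so that $\eta=T^{-\gamma}\le T^{-12}$. Let $\omega_t(s,a)$ be the neurons of the flow with $\beta=1$. Set $e_k=\|\hat\omega_k-\omega_{k\eta}\|_{L^2(\mathrm{Leb}\otimes\pi)}$ and $b_k=(1+k\eta)^{-2}$.

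By (15) and Sobolev embedding, $|r_t|_0+|\partial_t\theta_t|_0\le Cb_k$ for $t\ge k\eta$. By (4), the increment of the flow over step $k$ differs from $-\eta\nabla L[\mu_{k\eta}]$ by at most $C\eta^2b_k$. The stochastic gradient has conditional mean $\nabla L[\hat\mu_k]$. If $e_k\le1$, its $L^2$ norm is at most $C(b_k+e_k)$. Expanding the square and using (5), we get
$$\mathbb E\big[e_{k+1}^2\,\big|\,x_0,\dots,x_{k-1}\big]\le e_k^2\big(1+C\eta(b_k+e_k^{2/3}+\eta)\big)+C\eta^2b_k^2.$$

Let $k^*$ be the first index with $e_k>T^{-3}$. Since $\eta\sum_{k<n}(b_k+T^{-2}+\eta)\le C$, iteration gives $\mathbb E\,e^2_{\min(n,k^*)}\le C\eta$. By Markov's inequality, $e^2_{\min(n,k^*)}\le C\eta/\epsilon$ with probability at least $1-\epsilon$. For large $n$ this bound is below $T^{-6}$, which forces $k^*>n$. On this event,
$$L(\hat\mu_n)\le2L(\mu_T)+Ce_n^2\le C\eta/\epsilon.\qquad∎$$

## 7 Conclusion

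For ReLU ResNets of infinite depth and width, we proved convergence of the population risk to zero at a fixed output scale. For generic targets we found its exact decay exponent. Training the inner weights improves this exponent from $2m/(d+2)$ to $2m/d$, so the initial tangent kernel does not predict the long-time behavior of training.

The results have the following limitations.

- They require a small initial risk, or lifting with a large output scale. They do not describe large motions of the features.
- The data lie on a sphere and the neurons cut it transversally. A support with a boundary would require boundary estimates for the tangent kernel.
- The threshold $m\ge6d+12$ and the rate in Theorem 6.1 are not claimed to be optimal. Finite depth and finite width are not treated.
- The gain of two orders comes from the kink of ReLU. The argument does not cover analytic activations.
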